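\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\real}{Re}
\DeclareMathOperator{\imag}{Im}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Sampling conditions for the stability of barycentric rational approximants to the imaginary exponential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jawecki and Singh proved that $(k,k)$-rational approximants to $\ee^{\ii x}$ which minimize a linearized error are unitary, assuming that they are irreducible and that the smallest singular value of a Loewner-type matrix is simple. We derive both assumptions from conditions on the nodes alone. Under the same conditions we strengthen unitarity to A-stability: the approximant is a Blaschke product of exact degree~$k$. For the AAA method it suffices to have two support nodes in every period, on an interval of any length, with any $k$ or more test nodes in that interval and any positive weights. For interpolation at $2k+1$ nodes it suffices that neighboring nodes are less than $\pi$ apart. The second threshold is optimal for every~$k$, and the first is optimal for $k=1$. Both results extend to non-rational Schur functions that are unimodular on an interval. On intervals shorter than $\pi k/\ee$ no spacing condition is needed for the exponential, and the AAA--Lawson method is covered as well. Finally, a unitary $(k,k)$-rational approximant is A-stable whenever it is more accurate than the best unitary approximant of degree $k-1$.
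\end{abstract}

\section{Introduction}

Many time integrators for oscillatory problems rest on an approximation
\begin{equation}\label{eq:approx}
r(x)=\frac{p(x)}{q(x)}\approx \ee^{\ii x},\qquad x\in I,
\end{equation}
where $I\subset\R$ is a compact interval of length $|I|>0$, and $p,q$ are complex polynomials of degree at most $k\geq1$. Two properties of the exponential are worth preserving. The first is unitarity,
\begin{equation}\tag{$\star$}\label{eq:unitary}
|r(x)|=1,\qquad x\in\R,
\end{equation}
which gives norm conservation for skew-Hermitian systems. The second is
\begin{equation}\tag{$\star\star$}\label{eq:stable}
|r(z)|<1,\qquad \imag z>0,
\end{equation}
which is A-stability of $r(-\ii s)\approx\ee^{s}$ and matters as soon as the system is slightly dissipative. Unitarity does not imply~\eqref{eq:stable}, since it allows poles on both sides of the real axis. We write $\C_\pm$ for the open upper and lower half-planes. A unitary rational function with exactly $k$ poles, all in $\C_-$, is a \emph{Blaschke product of degree~$k$}. It has both properties.

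Jawecki and Singh~\cite{JS22} studied~\eqref{eq:unitary} for three types of approximants:
\begin{enumerate}
\item[(i)] interpolants at $2k+1$ nodes $\theta_0\leq\dots\leq\theta_{2k}$;
\item[(ii)] minimizers of a linearized error over $n$ test nodes, subject to interpolation at $k+1$ support nodes, as in the AAA method~\cite{NST18};
\item[(iii)] minimizers of a linearized error without interpolation constraints, as in the AAA--Lawson method~\cite{NT20}.
\end{enumerate}
Their main result~\cite[Propositions~3 and~5]{JS22} is that approximants of types (ii) and (iii) are unitary if they are irreducible and the problem is \emph{non-degenerate}, i.e., the smallest singular value of the underlying matrix is simple. It does not say for which nodes these hypotheses hold, nor in which half-plane the poles lie. We prove the following.

\begin{theorem}\label{thm:main}
Let all nodes lie in $I$ and let the weights of the linearized error be arbitrary positive numbers. Let $n\geq k$ for type~(ii) and $n\geq2k+1$ for type~(iii). Consider an approximation problem for $\ee^{\ii x}$ in one of these cases.
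\begin{enumerate}
\item[(a)] It is of type (i), and $\theta_{2j}-\theta_{2j-2}<2\pi$ for $j=1,\dots,k$.
\item[(b)] It is of type (ii), and every open subinterval of $I$ of length $2\pi$ contains at least two support nodes.
\item[(c)] It is of type (i), (ii) or (iii), and $|I|<\pi k/\ee$.
\end{enumerate}
Then it has a solution $(p,q)$, which is unique up to a scalar factor. The quotient $r=p/q$ is irreducible and is a Blaschke product of degree $k$, so it satisfies \eqref{eq:unitary} and~\eqref{eq:stable}. It interpolates $\ee^{\ii x}$ at $2k+1$ points of $I$, counted with multiplicity. In case (c), moreover,
\begin{equation}\label{eq:errorbound}
\max_{x\in I}|r(x)-\ee^{\ii x}|\leq\frac{\pi}{2}\Big(\frac{\ee\,|I|}{\pi k}\Big)^{2k}.
\end{equation}
\end{theorem}

Conditions (a) and (b) are local, and resemble the Nyquist rate of two samples per period. They allow intervals with arbitrarily many periods. The constant $2\pi$ in (a) is optimal for every $k$: for equispaced nodes with spacing between $\pi$ and $2\pi$, all poles lie in the wrong half-plane. If the constant in (b) is increased, then even unitarity can fail, already for $k=1$. We prove (a) and (b) for every non-rational function that is analytic and bounded by one in $\C_+$, and analytic and unimodular on $I$. Distances are then measured by the phase of that function.

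For type (iii) our a priori result is limited to case (c), and we do not claim that the constant $\pi/\ee$ is optimal. On longer intervals Theorem~\ref{thm:nearbest} gives an a posteriori criterion. It states that a unitary rational function of any degree, with at most $j$ poles in $\C_-$, is never more accurate than the best unitary approximant of degree $j$.

A-stability has been known for particular choices of nodes. These include the diagonal Pad\'e approximants~\cite{BV65}, the frequency-fitted approximants of Iserles and N{\o}rsett~\cite{IN83} for suitable frequencies, and the equidistant linear phase polynomials of filter theory~\cite{Rho76}, which correspond to the equispaced instance of~(a). It also holds for unitary best approximants~\cite{JS23}. For general nodes, unitarity of osculatory interpolants is shown in~\cite{JS23}, while the existence of the interpolant is an assumption in~\cite{Jaw25}. Asymptotic results as $k\to\infty$ are available for interpolants with symmetric nodes in a fixed strip~\cite{Wie01}, and with nodes of size $O(k^{1-\alpha})$, $\alpha>0$~\cite{CW13}.

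For least-squares approximants the closest work is that of Denisov and Yattselev~\cite{DY26}. They show that AAA approximants of Nevanlinna--Pick functions and of P\'olya frequency series, on suitable intervals of analyticity, are unique and are multipoint Pad\'e approximants. Their proof uses sign regularity of the Loewner kernel. Through a Cayley transform it applies to $\ee^{\ii x}$ when $|I|<2\pi$. Beyond one period the kernel changes sign, so it is not sign regular. Our passage from interpolation to least squares follows the same pattern as theirs, which goes back to Gantmacher and Krein~\cite{GK02}, but uses minors of a single order. The main new step is to control these minors over many periods.

\paragraph{Outline of the paper.}
Section~\ref{sec:setting} formulates the minimization problems and shows that, for any nodes, unitarity of all minimizers is equivalent to uniqueness of the approximant. Section~\ref{sec:interpolatory} proves parts (a) and (b) of Theorem~\ref{thm:main} and discusses their sharpness. Section~\ref{sec:noninterpolatory} proves part (c) and the a posteriori criterion. Section~\ref{sec:methods} draws the consequences for the AAA and AAA--Lawson methods. Two auxiliary results are deferred: one on singular vectors to Appendix~\ref{app:perron}, and one that bounds the number of interpolation points by the number of poles in $\C_-$ to Appendix~\ref{app:count}.

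\section{Phase functions and linearized errors}\label{sec:setting}

Let $\mathcal S(I)$ be the class of functions $f$ that are analytic in $\C_+$ and in a neighborhood of $I$, with $|f|\leq1$ in $\C_+$ and $|f|=1$ on $I$. Near $I$ we write $f=\ee^{\ii\varphi}$, with $\varphi$ analytic and real on the real axis. Unless stated otherwise, $f\in\mathcal S(I)$ is not rational. The expansion $|f(x+\ii y)|=1-y\varphi'(x)+O(y^2)$ gives $\varphi'\geq0$ on $I$. As $\varphi$ is analytic and not constant, it is strictly increasing there. The exponential corresponds to $\varphi(x)=x$.

For a polynomial $q$ put $q^*(z)=\overline{q(\bar z)}$. A unitary rational function can be written as $r=q^*/q$ with $q$ and $q^*$ coprime. Its poles $a_j-\ii b_j$, listed with multiplicity, are not real. On the real axis
\begin{equation}\label{eq:phase}
r(x)=\ee^{\ii g(x)},\qquad g'(x)=\sum_j\frac{2b_j}{(x-a_j)^2+b_j^2}.
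\end{equation}
We call $\psi=g-\varphi$ the \emph{phase error}; it is determined up to a multiple of $2\pi$. The number of poles in $\C_-$, i.e., of positive $b_j$, is denoted by $n_-(r)$.

Let $y_0,\dots,y_k\in I$ be distinct support nodes, and set $\ell(x)=\prod_j(x-y_j)$ and $\ell_j(x)=\ell(x)/(x-y_j)$. Polynomials of degree at most $k$ have unique expansions $p=\sum_j\alpha_j\ell_j$ and $q=\sum_j\beta_j\ell_j$, which give the barycentric form
\[
\frac{p(x)}{q(x)}=\sum_{j=0}^k\frac{\alpha_j}{x-y_j}\Big/\sum_{j=0}^k\frac{\beta_j}{x-y_j},
\qquad \beta_j=\frac{q(y_j)}{\ell_j(y_j)}.
\]
Given test nodes $x_1<\dots<x_n$ in $I$ and weights $\lambda_i>0$, the problem of type (iii) is to
\begin{equation}\label{eq:min}
\text{minimize}\quad\sum_{i=1}^n\lambda_i\,|f(x_i)q(x_i)-p(x_i)|^2
\quad\text{subject to}\quad\|\alpha\|_2^2+\|\beta\|_2^2=1.
\end{equation}
For type (ii) one also requires $\alpha_j=f(y_j)\beta_j$ for all $j$, and no test node is a support node. The linearized errors of~\cite{JS22} with weights $\mu_i$ are obtained with $\lambda_i=\mu_i/\ell(x_i)^2$, or $\lambda_i=\mu_i/\ell_j(y_j)^2$ if $x_i=y_j$. In both problems the minimizers $(p,q)$ are the unit vectors of a complex linear space $\mathcal M$. Non-degeneracy means $\dim\mathcal M=1$.

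\paragraph{Reduction to a real problem.}
The following is the real reformulation of~\cite{JS22}, expressed in terms of polynomials. The antilinear involution $J(p,q)=(q^*,p^*)$ preserves the objective and the constraints of either problem, because $|f|=1$ at the nodes. Hence $J\mathcal M=\mathcal M$. Any $w\in\mathcal M$ is a combination of the $J$-invariant elements $w+Jw$ and $\ii(w-Jw)$, so $\mathcal M$ is spanned by pairs $(q^*,q)$. For such a pair,
\begin{equation}\label{eq:uq}
fq-q^*=2\ii\,\ee^{\ii\varphi/2}u_q\quad\text{on }I,\qquad u_q:=\imag\big(\ee^{\ii\varphi/2}q\big).
\end{equation}
The restriction of either problem to pairs $(q^*,q)$ is called its \emph{real form}. If the real form has a unique minimizer up to sign, then this minimizer spans $\mathcal M$.

The next proposition identifies the exact condition for unitarity. It contains the unitarity statements of~\cite[Propositions~3 and~5]{JS22}.

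\begin{proposition}\label{prop:iff}
For a problem of type (ii) or (iii), the following are equivalent.
\begin{enumerate}
\item[(1)] Every minimizer satisfies $|p|=|q|$ on $\R$.
\item[(2)] Any two minimizers satisfy $p_1q_2=p_2q_1$.
\end{enumerate}
\end{proposition}
\begin{proof}
Applying (2) to $(p,q)$ and $J(p,q)$ gives $pp^*=qq^*$, which is (1). Conversely, let $(q_1^*,q_1)$ and $(q_2^*,q_2)$ lie in $\mathcal M$, and put $p=q_1^*+\ii q_2^*$ and $q=q_1+\ii q_2$. Then (1) yields
\[
0=pp^*-qq^*=2\ii\,(q_1q_2^*-q_1^*q_2).
\]
Thus the bilinear identity (2) holds on a spanning set of $\mathcal M$, and so on $\mathcal M$.
\end{proof}

\section{Interpolatory approximants under a sampling condition}\label{sec:interpolatory}

We first treat interpolation, allowing repeated nodes. We then show that a minimizer of type (ii) is itself such an interpolant.

\subsection{Interpolation at \texorpdfstring{$2k+1$}{2k+1} nodes}

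A \emph{list} is a tuple $\Theta=(\theta_0\leq\dots\leq\theta_{2k})$ of points of $I$. A function vanishes on a tuple if it has a zero at each entry, of order at least the number of repetitions. Define
\[
\mathcal N(\Theta)=\{q:\ \deg q\leq k,\ u_q\text{ vanishes on }\Theta\}.
\]
This real vector space is given by $2k+1$ real conditions on $2k+2$ real unknowns, so it is not trivial. We call $\Theta$ \emph{stable} if some nonzero $q\in\mathcal N(\Theta)$ has $k$ zeros in~$\C_-$. By~\eqref{eq:uq}, the function $r_\Theta=q^*/q$ is then a Blaschke product of degree $k$ that interpolates $f$ on $\Theta$.

For a stable list the linearized interpolation problem has no other solutions. Indeed, let $\tilde p,\tilde q$ have degree at most $k$, and let $f\tilde q-\tilde p$ vanish on $\Theta$. Then
\[
\tilde pq-\tilde qq^*=\tilde q\,(fq-q^*)-q\,(f\tilde q-\tilde p)
\]
has degree at most $2k$ and $2k+1$ zeros, so it is zero. Since $q$ and $q^*$ are coprime of degree $k$, the pair $(\tilde p,\tilde q)$ is a scalar multiple of $(q^*,q)$. In particular $\mathcal N(\Theta)=\R q$.

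We shall also use the following limit argument. The conditions defining $\mathcal N(\Theta)$ say that the divided differences $u_q[\theta_0,\dots,\theta_i]$ vanish for $i=0,\dots,2k$, and these are continuous in $(q,\Theta)$. Hence, if $\Theta_\nu\to\Theta$ and $q_\nu\in\mathcal N(\Theta_\nu)$ have unit norm, every limit point of $(q_\nu)$ is a nonzero element of $\mathcal N(\Theta)$. With Hurwitz's theorem it follows that the stable lists form a relatively open set, on which $r_\Theta$ and its poles depend continuously on $\Theta$.

\begin{theorem}\label{thm:interp}
Let $f\in\mathcal S(I)$ be non-rational. Every list with
\begin{equation}\label{eq:gap}
\varphi(\theta_{2j})-\varphi(\theta_{2j-2})<2\pi,\qquad j=1,\dots,k,
\end{equation}
is stable.
\end{theorem}
\begin{proof}
Let $\mathcal A$ be the set of lists satisfying~\eqref{eq:gap}. It is convex in the coordinates $\varphi(\theta_i)$, hence connected. The stable lists are open in $\mathcal A$. We show that they form a nonempty closed subset.

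First let $\Theta=(t,\dots,t)$ and $0\neq q\in\mathcal N(\Theta)$. The monic greatest common divisor $s$ of $q$ and $q^*$ is a real polynomial, say of degree $d$. Write $q=s\tilde q$ and $r=\tilde q^*/\tilde q$. Then $\tilde q$ has no real zeros, and
\begin{equation}\label{eq:cancel}
fq-q^*=s\,\tilde q\,(f-r).
\end{equation}
So $f-r$ has a zero of order at least $2k+1-d$ at $t$. Proposition~\ref{prop:count} in Appendix~\ref{app:count} gives
\[
k-d\geq n_-(r)\geq\Big\lfloor\frac{2k+1-d}{2}\Big\rfloor\geq k-\frac d2 .
\]
Therefore $d=0$ and $n_-(r)=k$, and $\Theta$ is stable.

Now let $\Theta\in\mathcal A$ be a limit of stable lists. The limit argument and Hurwitz's theorem provide a nonzero $q\in\mathcal N(\Theta)$ without zeros in $\C_+$. Write $q=s\tilde q$, where the monic polynomial $s$ collects the real zeros of $q$, and let $d=\deg s$. The function $r=\tilde q^*/\tilde q$ has no poles in $\C_+$, and $n_-(r)\leq k-d$. By~\eqref{eq:cancel}, we can delete $d$ entries from $\Theta$ so that $f-r$ vanishes on the rest.

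If any one entry of $\Theta$ is deleted, the other $2k$ entries form $k$ consecutive pairs, and the $j$th pair lies in $[\theta_{2j-2},\theta_{2j}]$. By~\eqref{eq:gap}, $\varphi$ increases by less than $2\pi$ across each pair. Every further deletion breaks at most one pair. If $d\geq1$, then $f-r$ thus vanishes on at least $k-d+1$ of these pairs. Corollary~\ref{cor:pairs}(2) in Appendix~\ref{app:count} gives $n_-(r)\geq k-d+1$, a contradiction. So $d=0$. The same corollary, applied to $\theta_0,\dots,\theta_{2k-1}$, now gives $n_-(r)\geq k$. Hence $\Theta$ is stable.
\end{proof}

This proves Theorem~\ref{thm:main}(a). As an example, take the Chebyshev nodes
\[
\theta_i=-\omega\cos\frac{(2i+1)\pi}{4k+2},\qquad i=0,\dots,2k,
\]
which are proposed in~\cite{JS23} for approximating $\ee^{\ii x}$ on $[-\omega,\omega]$. They satisfy $\theta_{i+2}-\theta_i<2\pi\omega/(2k+1)$. So the interpolant exists and is A-stable whenever $0<\omega\leq2k+1$.

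\subsection{Minimizers with interpolation at the support nodes}

For points $\xi_1<\dots<\xi_k$ in $I$, let $\Theta(\xi)$ be the list obtained by merging them with the support nodes. A point that belongs to both sets is entered twice.

\begin{proposition}\label{prop:transfer}
Suppose that $\Theta(\xi)$ is stable for every $\xi$. Then, for any $n\geq k$ test nodes and any positive weights, the problem of type (ii) is non-degenerate, and its minimizer satisfies $p/q=r_{\Theta(\xi)}$ for some $\xi$.
\end{proposition}
\begin{proof}
In the real form we have $\bar\beta_j=\alpha_j=f(y_j)\beta_j$. This means $\beta_j=c_j\ee^{-\ii\varphi(y_j)/2}$ with $c\in\R^{k+1}$. Consequently
\begin{equation}\label{eq:kernel}
u_q(x)=\ell(x)\;c\cdot h(x),\qquad
h_j(x)=\frac{\sin\big((\varphi(x)-\varphi(y_j))/2\big)}{x-y_j},
\end{equation}
where $h=(h_0,\dots,h_k)^\top$ is analytic on $I$. The real form minimizes a constant multiple of $\sum_i\lambda_i\ell(x_i)^2\,(c\cdot h(x_i))^2$ over a sphere in $\R^{k+1}$.

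Define $v(\xi)\in\R^{k+1}$ by $b\cdot v(\xi)=\det[h(\xi_1),\dots,h(\xi_k),b]$ for $b\in\R^{k+1}$. Suppose that an entry $v_j(\xi)$ is zero. Then there is a real $c\neq0$ with $c_j=0$ and $c\cdot h(\xi_i)=0$ for all $i$. By~\eqref{eq:kernel}, the corresponding $q\neq0$ belongs to $\mathcal N(\Theta(\xi))$. It has the real zero $y_j$, which contradicts the stability of $\Theta(\xi)$.

The tuples $\xi$ form a connected set, so all vectors $v(\xi)$ lie in one open orthant. In particular $v(\xi)\cdot v(\tilde\xi)>0$ for all $\xi,\tilde\xi$. By Proposition~\ref{prop:perron} in Appendix~\ref{app:perron}, the minimizer $c$ is unique up to sign, and $c\cdot h$ vanishes at $k$ distinct points $\xi_i\in I$. Then $q\in\mathcal N(\Theta(\xi))$ by~\eqref{eq:kernel}.
\end{proof}

\begin{theorem}\label{thm:aaa}
Let $f\in\mathcal S(I)$ be non-rational. Assume that every open interval $(a,b)\subset I$ with $\varphi(b)-\varphi(a)=2\pi$ contains at least two support nodes. Then, for any $n\geq k$ test nodes in $I$ and any positive weights, the problem of type (ii) is non-degenerate. Its solution is a Blaschke product of degree $k$ that interpolates $f$ at $2k+1$ points of $I$, counted with multiplicity.
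\end{theorem}
\begin{proof}
In a list $\Theta(\xi)$, the open interval $(\theta_{2j-2},\theta_{2j})$ contains at most one entry, and so at most one support node. Therefore $\varphi$ increases on it by less than $2\pi$. Theorem~\ref{thm:interp} shows that $\Theta(\xi)$ is stable, and Proposition~\ref{prop:transfer} applies.
\end{proof}

Since $p/q$ has $k$ poles and $\deg q\leq k$, the polynomials $p$ and $q$ have no common zero. This proves Theorem~\ref{thm:main}(b).

\subsection{Sharpness of the sampling conditions}

In this subsection $f(x)=\ee^{\ii x}$.

\begin{remark}\label{rmk:sharp1}
For every $k$, Theorem~\ref{thm:interp} fails if equality is allowed in~\eqref{eq:gap}. Take $\theta_j=j\pi$. For a $(k,k)$-rational interpolant $p/q$, the polynomial $p-q$ would vanish at the $k+1$ nodes of even index. Thus $p/q\equiv1$, although $f(\theta_1)=-1$. So there is no interpolant. The linearized problem has the reducible solution $p=q=\prod_{j=1}^k(x-\theta_{2j-1})$.

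Next take $\theta_j=j\delta$ with $\pi<\delta<2\pi$, and put $\tilde\delta=2\pi-\delta<\pi$. By Theorem~\ref{thm:interp}, the interpolant $\tilde r$ at the nodes $-j\tilde\delta$ is a Blaschke product of degree $k$. Since $\ee^{-\ii j\tilde\delta}=\ee^{\ii j\delta}$, the interpolant at the nodes $\theta_j$ is $\tilde r(-z\tilde\delta/\delta)$. It is unitary and irreducible, but all its $k$ poles lie in $\C_+$.
\end{remark}

\begin{remark}\label{rmk:sharp2}
The length $2\pi$ in Theorem~\ref{thm:main}(b) cannot be replaced by any $\Lambda>2\pi$. Choose $a\in(\pi,2\pi)$ with $2a<\Lambda$. Let $k=1$, $I=[-a,a]$, $y_0=-a$ and $y_1=a$. The modified condition holds vacuously. Take the test nodes $-b,0,b$ with $2\pi-a<b<a$. The functions in~\eqref{eq:kernel} satisfy
\[
h_0(x)=h_1(-x),\qquad h_0(0)h_1(0)>0,\qquad h_0(\pm b)h_1(\pm b)<0.
\]
With equal weights at $\pm b$ and a suitable positive weight at $0$, the weighted Gram matrix of $h_0,h_1$ is a multiple of the identity. Then every admissible pair is a minimizer. These include pairs representing the two different constants $\ee^{\pm\ii a}$. By Proposition~\ref{prop:iff}, some minimizer is not unitary. This example says nothing about the best constant for a fixed $k\geq2$.
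\end{remark}

\section{Arbitrary nodes and non-interpolatory approximants}\label{sec:noninterpolatory}

Throughout this section $f(x)=\ee^{\ii x}$. A minimizer of type (iii) with $n=2k+1$ solves the linearized interpolation problem at the test nodes, wherever the support nodes are. A result for all test nodes therefore requires control of all lists in $I$.

\subsection{Intervals of length less than \texorpdfstring{$\pi k/\ee$}{pi k/e}}

\begin{proposition}\label{prop:short}
Let $\kappa:=\big(\ee|I|/(\pi k)\big)^{2k}<1$. Then every list $\Theta$ in $I$ is stable, and a branch of the phase error of $r_\Theta$ satisfies $|\psi|\leq\kappa\pi/2$ on $I$.
\end{proposition}
\begin{proof}
A translation only multiplies $f$ by a unimodular constant, so let $I=[0,L]$. Put $M=2k/(2k-1)$. Let $\mathcal G$ be the set of stable lists such that
\begin{equation}\label{eq:good}
\psi(\theta_0)=\dots=\psi(\theta_{2k})\qquad\text{and}\qquad g'\leq M\ \text{on }\R.
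\end{equation}

\emph{Step 1: an improved bound on $\mathcal G$.}
Let $\Theta\in\mathcal G$. With the poles from~\eqref{eq:phase}, set
\[
Q(x)=\prod_{j=1}^k\big((x-a_j)^2+b_j^2\big),\qquad W=(1-g')\,Q=-\psi'Q.
\]
The polynomial $W$ is real and monic of degree $2k$. By the first condition in~\eqref{eq:good}, $\psi-\psi(\theta_0)$ vanishes on $\Theta$. Rolle's theorem then places all zeros of $W$ in $[\theta_0,\theta_{2k}]$.

The Poisson formula for the logarithm, applied to each term of~\eqref{eq:phase}, gives
\[
\log Q(x)=\frac1\pi\int_\R\log|x-t|\;g'(t)\,\mathrm dt,\qquad x\in\R.
\]
Here $0\leq g'\leq M$ and $\int_\R g'=2\pi k$. Since $\log|x-t|$ increases with $|x-t|$, the smallest value of the integral under these constraints is taken by the density that equals $M$ for $|x-t|\leq\pi k/M$ and vanishes elsewhere. Hence $Q\geq\big(\pi k/(\ee M)\big)^{2k}$, that is,
\begin{equation}\label{eq:derivative}
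|\psi'(x)|\leq\kappa M^{2k}\,\frac{|W(x)|}{L^{2k}},\qquad x\in\R.
\end{equation}
If $\psi'(x)>0$, then $W(x)<0$. So $W$ has zeros on both sides of $x$, and $x\in I$. With $\sigma=\min(x/L,1-x/L)$ we get
\[
\frac{|W(x)|}{L^{2k}}\leq\sigma(1-\sigma)^{2k-1}\leq\frac{(2k-1)^{2k-1}}{(2k)^{2k}}=\frac{M^{-2k}}{2k-1}.
\]
It follows that
\begin{equation}\label{eq:improved}
g'=1+\psi'\leq1+\frac{\kappa}{2k-1}<M\qquad\text{on }\R.
\end{equation}

\emph{Step 2: $\mathcal G$ contains every list.}
A list $(t,\dots,t)$ is stable by Theorem~\ref{thm:interp}. For it $W=(x-t)^{2k}$, so $g'\leq1$ and the list belongs to $\mathcal G$.

On the open set of stable lists the poles vary continuously in $\C_-$. Thus $g'$ varies continuously in the uniform norm on $\R$, and the integers $(\psi(\theta_i)-\psi(\theta_0))/2\pi$ are locally constant. By~\eqref{eq:improved}, $\mathcal G$ is open.

Let $\Theta$ be a limit of lists in $\mathcal G$. For these lists, \eqref{eq:phase} and $g'\leq M$ give $b_j\geq2/M$. Hence the limit argument yields $q\in\mathcal N(\Theta)$ without zeros in $\imag z>-2/M$. Along a subsequence the interpolants converge locally uniformly in this half-plane to $r=q^*/q$. So $r$ interpolates on $\Theta$ and satisfies~\eqref{eq:good}. Corollary~\ref{cor:pairs}(1), with $Z\geq2k+1$ and $\Delta=0$, together with Proposition~\ref{prop:count} gives $n_-(r)\geq k$. Thus $\Theta\in\mathcal G$, and $\mathcal G$ is closed. The set of all lists is convex, so it equals $\mathcal G$.

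\emph{Step 3: the phase error.}
Choose the branch of $\psi$ that vanishes at the nodes. For $x\in[\theta_0,\theta_{2k}]$, integrating~\eqref{eq:improved} over $[\theta_0,x]$ bounds $\psi(x)$ from above, and integrating over $[x,\theta_{2k}]$ bounds it from below. This gives
\[
|\psi(x)|\leq\frac{\kappa L}{2k-1}\leq\frac{\kappa\pi}{\ee}.
\]
For $t\in[\theta_{2k},L]$ we have $|W(t)|\leq t^{2k}$. So for $x$ in this interval, \eqref{eq:derivative} gives, with $m=2k$,
\[
|\psi(x)|\leq\frac{\kappa M^{m}L}{m+1}\leq\frac{\kappa\pi}{2\ee}\cdot\frac{m}{m+1}\Big(\frac{m}{m-1}\Big)^{m}\leq\frac{\kappa\pi}{2}.
\]
The last inequality reads $8/3\leq\ee$ for $m=2$. For $m\geq4$ it follows from
\[
m\log\frac{m}{m-1}=\sum_{j\geq0}\frac{m^{-j}}{j+1}\leq1+\frac1{2(m-1)}\leq1+\frac1{m+1}\leq1+\log\frac{m+1}{m}.
\]
The interval $[0,\theta_0]$ is treated symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
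Type (i) is covered by Proposition~\ref{prop:short}, and type (ii) then follows from Proposition~\ref{prop:transfer}.

For type (iii), parametrize the real form by $c=(\real\beta,\imag\beta)\in\R^{2k+2}$. Then $u_q=c\cdot h$ for a continuous map $h\colon I\to\R^{2k+2}$, and we minimize $\sum_i\lambda_i(c\cdot h(x_i))^2$ over a sphere. We verify the hypothesis of Proposition~\ref{prop:perron} with $N=2k+1$.

Let $\xi$ consist of $2k+1$ distinct points of $I$. This list is stable, so $\dim\mathcal N(\xi)=1$ and the vectors $h(\xi_i)$ are linearly independent. Hence the vector $v(\xi)$ in~\eqref{eq:cofactor} is the parameter vector of a nonzero $q_\xi\in\mathcal N(\xi)$. On the real axis $q_\xi=\pm|q_\xi|\ee^{-\ii g_\xi/2}$ with a constant sign, where $g_\xi$ is the phase of $r_\xi$. By Proposition~\ref{prop:short} we may take $|g_\xi(x)-x|<\pi/2$ on $I$. For two such lists,
\[
v(\xi)\cdot v(\tilde\xi)=\pm\sum_{j=0}^k\frac{|q_\xi(y_j)|\,|q_{\tilde\xi}(y_j)|}{\ell_j(y_j)^2}\,
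\cos\frac{g_\xi(y_j)-g_{\tilde\xi}(y_j)}{2}\neq0,
\]
because every term of the sum is positive. By Proposition~\ref{prop:perron}, the minimizer of the real form is unique up to sign, and $u_q$ has $2k+1$ distinct zeros in $I$. So the problem is non-degenerate, and its solution is $r_\Theta$ for some list $\Theta$.

For all three types, \eqref{eq:errorbound} follows from $|r_\Theta(x)-\ee^{\ii x}|\leq|\psi(x)|$.
\end{proof}

The linear dependence on $k$ in case (c) is of the right order. By Remark~\ref{rmk:sharp1}, reducible solutions occur for $|I|=2\pi k$.

\subsection{Approximants that improve on the previous degree}

Let $I=[-\omega,\omega]$, and write $E(r)=\max_{x\in I}|r(x)-\ee^{\ii x}|$. Let $E_j$ be the infimum of $E(r)$ over unitary $(j,j)$-rational functions.

We use the following result of Jawecki and Singh~\cite[Proposition~4.5, Theorem~5.1 and Proposition~7.5]{JS23}; see also~\cite[(2.3a)]{Jaw25}. If $0<\omega<(j+1)\pi$, then $E_j$ is attained by a function $B=\ee^{\ii g_B}$ with $\varepsilon:=\max_{x\in I}|g_B(x)-x|<\pi$, and there are points $\eta_1<\dots<\eta_{2j+2}$ in $I$ with
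\begin{equation}\label{eq:equi}
g_B(\eta_i)-\eta_i=(-1)^{i+1}\varepsilon,\qquad i=1,\dots,2j+2.
\end{equation}
For $j=0$ this holds with $B\equiv1$.

\begin{theorem}\label{thm:nearbest}
Let $\omega>0$ and $j\geq0$. A unitary rational function $r$ of any degree with $E(r)<E_j$ has at least $j+1$ poles in $\C_-$. In particular, a unitary $(k,k)$-rational function with $E(r)<E_{k-1}$ is a Blaschke product of degree $k$.
\end{theorem}
\begin{proof}
As $E(r)<2$, we can choose the phase of $r$ so that $|g(x)-x|<\pi$ on $I$. If $\omega\geq(j+1)\pi$, then~\eqref{eq:phase} gives
\[
2\pi\,n_-(r)\geq g(\omega)-g(-\omega)>2\omega-2\pi\geq2\pi j,
\]
and the claim follows.

Let $\omega<(j+1)\pi$. By~\eqref{eq:equi}, $g_B(x)-x$ changes sign from negative to positive at least $j$ times. Proposition~\ref{prop:count} gives $n_-(B)=j$, so $B\in\mathcal S(I)$. Since $|r(x)-\ee^{\ii x}|=2\sin(|g(x)-x|/2)$, the assumption implies $|g(x)-x|<\varepsilon$ on $I$. Thus $g-g_B$ changes sign from negative to positive in each of the $j+1$ intervals $(\eta_{2i-1},\eta_{2i})$. Proposition~\ref{prop:count}, now with $B$ in place of $f$, yields $n_-(r)\geq j+1$.
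\end{proof}

This extends the A-stability of the best approximant, proved in~\cite{JS23}, to every unitary approximant below the threshold $E_{k-1}$. The threshold cannot be raised. Multiplying a unitary $(k-1,k-1)$-rational function by $(1-\ii\delta z)/(1+\ii\delta z)$ with small $\delta>0$ adds a pole in $\C_+$ and changes the error arbitrarily little.

\section{Stability of the AAA and AAA--Lawson methods}\label{sec:methods}

We apply the results to the two methods for $f(x)=\ee^{\ii x}$, with sample points in~$I$. All statements refer to exact arithmetic.

\subsection{The AAA method}

Each step of AAA turns one test node into a support node and solves a problem of type (ii). The condition in Theorem~\ref{thm:main}(b) persists when support nodes are added, and so does the one in (c). Once either condition holds, the current iterate and all later ones are therefore uniquely determined by their nodes, irreducible, unitary and A-stable. This remains true as long as at least $k$ test nodes are left and no support node is removed by a cleanup step.

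Condition (c) holds as soon as $k>\ee|I|/\pi$, whichever nodes the greedy rule has chosen. Condition (b) can be enforced from the start by using $\lfloor|I|/\pi\rfloor+2$ equispaced support nodes, including the endpoints of $I$, since their spacing is less than $\pi$.

\subsection{The AAA--Lawson method}

Each Lawson step solves a problem of type (iii) with updated weights. If $|I|<\pi k/\ee$, Theorem~\ref{thm:main}(c) applies to every step in which at least $2k+1$ weights are positive. The iterate is then A-stable and satisfies~\eqref{eq:errorbound}, whether or not the iteration converges.

On longer intervals, the modified algorithm of~\cite{JS22} solves the real form and so returns a unitary function. By Theorem~\ref{thm:nearbest}, this function is irreducible and A-stable once its uniform error on $I$ is below $E_{k-1}$.

\appendix
\section*{Appendix}

\section{The smallest singular vector and its residual}\label{app:perron}

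Let $N\geq1$ and let $h\colon I\to\R^{N+1}$ be continuous. For $\xi_1<\dots<\xi_N$ in $I$ define $v(\xi)\in\R^{N+1}$ by
\begin{equation}\label{eq:cofactor}
b\cdot v(\xi)=\det[h(\xi_1),\dots,h(\xi_N),b],\qquad b\in\R^{N+1}.
\end{equation}
The next result is a variant of the classical argument that applies Perron's theorem to a compound matrix~\cite{GK02}. For sign-regular kernels compare~\cite[Proposition~4 and Corollary~5]{DY26}.

\begin{proposition}\label{prop:perron}
Assume $v(\xi)\cdot v(\tilde\xi)\neq0$ for all $\xi,\tilde\xi$. Let $x_1<\dots<x_n$ be points of $I$ with $n\geq N$, let $\lambda_i>0$, and put
\[
G=\sum_{i=1}^n\lambda_i\,h(x_i)h(x_i)^\top .
\]
Then the smallest eigenvalue of $G$ is simple. If $c$ is a corresponding eigenvector, then $c\cdot h$ has at least $N$ distinct zeros in $I$.
\end{proposition}
\begin{proof}
The pairs $(\xi,\tilde\xi)$ form a connected set that contains the diagonal, so all products $v(\xi)\cdot v(\tilde\xi)$ are positive. Let $X$ run through the $N$-element subsets of $\{x_1,\dots,x_n\}$, and let $\lambda_X$ be the product of the corresponding weights. The Cauchy--Binet formula gives
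\[
\adj G=\sum_X\lambda_X\,v(X)v(X)^\top=VV^\top,
\]
where $V$ has the columns $\lambda_X^{1/2}v(X)$. All entries of $V^\top V$ are positive. By Perron's theorem its largest eigenvalue is positive and simple, with a positive eigenvector~$a$. Hence the largest eigenvalue of $\adj G$ is simple, with eigenvector $c=Va$.

Let $\gamma_0\geq\dots\geq\gamma_N\geq0$ be the eigenvalues of $G$. An eigenvector of $G$ for $\gamma_j$ is an eigenvector of $\adj G$ for $\prod_{i\neq j}\gamma_i$, and this product is largest for $j=N$. Therefore $\gamma_{N-1}>\gamma_N$ and $Gc=\gamma_Nc$. Since $c$ is a positive combination of the vectors $v(X)$, we also have
\begin{equation}\label{eq:haar}
\det[h(\xi_1),\dots,h(\xi_N),c]=c\cdot v(\xi)>0\qquad\text{for all }\xi.
\end{equation}

Put $w_i=\lambda_i\,c\cdot h(x_i)$. If $w=0$, the points $x_i$ are the required zeros. Otherwise, note that $\sum_iw_ih(x_i)=Gc\in\R c$. Among all nonzero $\tilde w\in\R^n$ with
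\[
\sum_i\tilde w_ih(x_i)\in\R c,\qquad\sign\tilde w_i\in\{0,\sign w_i\}\quad\text{for all }i,
\]
choose one with the fewest nonzero entries. By~\eqref{eq:haar}, any $N$ of the vectors $h(x_i)$ are linearly independent modulo $\R c$. So $\tilde w$ has at least $N+1$ nonzero entries. If it had more, we could take a linear relation modulo $\R c$ among $N+1$ of the corresponding vectors, and subtract from $\tilde w$ the multiple of smallest modulus that annuls an entry. The result would be nonzero and obey the same sign conditions, contradicting minimality.

Thus $\tilde w$ has exactly $N+1$ nonzero entries. By Cramer's rule and~\eqref{eq:haar}, they alternate in sign. Hence $c\cdot h$ alternates in sign at $N+1$ points and has $N$ zeros between them.
\end{proof}

\section{Interpolation points and poles in the lower half-plane}\label{app:count}

In this appendix $f\in\mathcal S(I)$ may be rational. Let $r\not\equiv f$ be a unitary rational function with phase error $\psi$, so that $r/f=\ee^{\ii\psi}$ near $I$. If $t\in I$ is a zero of $r-f$ of order $\nu$, then $\psi(t)\in2\pi\Z$ and
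\[
\psi(z)-\psi(t)=\gamma\,(z-t)^\nu+O\big((z-t)^{\nu+1}\big),\qquad\gamma\in\R\setminus\{0\}.
\]
Define $\ind(t)=\lceil\nu/2\rceil$ if $\gamma>0$, and $\ind(t)=\lfloor\nu/2\rfloor$ if $\gamma<0$. In particular, $\ind(t)\geq1$ whenever $\psi$ crosses a multiple of $2\pi$ upward at $t$.

The following count is in the spirit of order stars~\cite{WHN78}. For a Blaschke product~$r$, and with $\lfloor\nu/2\rfloor$ in place of $\ind(t)$, it is a case of Bolotnikov's boundary uniqueness theorem~\cite{Bol08}. We need the additional contribution of upward crossings, and give a direct proof.

\begin{proposition}\label{prop:count}
The sum of $\ind(t)$ over all zeros $t\in I$ of $r-f$ is at most $n_-(r)$.
\end{proposition}
\begin{proof}
Write $r=q^*/q$ with $q,q^*$ coprime, and let $\tau>0$. Since $r$ is unimodular on $\R\cup\{\infty\}$, we have $|q^*|>\ee^{-\tau}|q|\geq\ee^{-\tau}|fq|$ on the boundary of
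\[
\{z:\ \imag z>\delta,\ |z|<1/\delta\}
\]
for all sufficiently small $\delta>0$. By Rouch\'e's theorem, $q^*-\ee^{-\tau}fq$ has as many zeros in $\C_+$ as $q^*$, namely $n_-(r)$.

Near a zero $t$ of order $\nu$, every solution of $\psi(z)-\psi(t)=\ii\tau$ is a zero of $q^*-\ee^{-\tau}fq$. As $\tau\to0$ there are $\nu$ distinct solutions $z=t+\zeta(1+o(1))$, where $\zeta$ runs through the roots of $\zeta^\nu=\ii\tau/\gamma$. For $l=0,\dots,\nu-1$, these roots have the arguments
\[
\frac{(2l+\frac12)\pi}{\nu}\quad\text{if }\gamma>0,\qquad\frac{(2l+\frac32)\pi}{\nu}\quad\text{if }\gamma<0.
\]
The arguments do not depend on $\tau$, and exactly $\ind(t)$ of them lie in $(0,\pi)$. For small $\tau$, each of the finitely many points $t$ therefore contributes $\ind(t)$ zeros in $\C_+$, and all these zeros are distinct.
\end{proof}

\begin{corollary}\label{cor:pairs}
\begin{enumerate}
\item[(1)] Let $a\leq b$ be zeros of $r-f$ in $I$. Let $Z$ be the number of zeros in $[a,b]$, counted with multiplicity, and let $\Delta=(\psi(b)-\psi(a))/2\pi$. Then
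\[
2\sum_{t\in[a,b]}\ind(t)\geq Z+\Delta-1.
\]
\item[(2)] Assume that $r$ has no poles in $\C_+$ and that $r-f$ vanishes on a tuple $t_1\leq\dots\leq t_{2N}$ in $I$ with $\varphi(t_{2j})-\varphi(t_{2j-1})<2\pi$ for $j=1,\dots,N$. Then $n_-(r)\geq N$.
\end{enumerate}
\end{corollary}
\begin{proof}
(1) At a zero $t$ of order $\nu$, the number $2\ind(t)-\nu$ is $1$, $-1$ or $0$, according to whether $\psi$ crosses the level $\psi(t)$ upward, crosses it downward, or only touches it. This number is the difference between the right and left limits of $\lfloor\psi/2\pi\rfloor$ at~$t$. Summing over the zeros, we obtain for small $\delta>0$
\[
2\sum_{t\in[a,b]}\ind(t)-Z=\Big\lfloor\frac{\psi(b+\delta)}{2\pi}\Big\rfloor-\Big\lfloor\frac{\psi(a-\delta)}{2\pi}\Big\rfloor\geq\Delta-1.
\]

(2) Cut the tuple between $t_i$ and $t_{i+1}$ whenever $\varphi(t_{i+1})-\varphi(t_i)\geq2\pi$. This can only happen for even $i$. The resulting blocks have even lengths $2N_l$, and their convex hulls are disjoint.

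By~\eqref{eq:phase}, $g$ is nondecreasing. For neighbors within a block, $\psi(t_{i+1})-\psi(t_i)$ is therefore a multiple of $2\pi$ greater than $-2\pi$, and so it is nonnegative. Thus (1) applies to the hull of the $l$th block with $Z\geq2N_l$ and $\Delta\geq0$. The indices in this hull sum to an integer that is at least $N_l-\frac12$, hence at least $N_l$. Adding over the blocks and using Proposition~\ref{prop:count} gives $n_-(r)\geq N$.
\end{proof}

\begin{thebibliography}{WHN78}

\bibitem[Bol08]{Bol08}
V.~Bolotnikov.
A uniqueness result on boundary interpolation.
\emph{Proc. Amer. Math. Soc.} 136 (2008). arXiv:math/0605121.

\bibitem[BV65]{BV65}
G.~Birkhoff and R.~S. Varga.
Discretization errors for well-set Cauchy problems.~I.
\emph{J. Math. and Phys.} 44 (1965), 1--23.

\bibitem[CW13]{CW13}
T.~Claeys and F.~Wielonsky.
On sequences of rational interpolants of the exponential function with unbounded interpolation points.
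\emph{J. Approx. Theory} 171 (2013). arXiv:1112.2887.

\bibitem[DY26]{DY26}
S.~A. Denisov and M.~L. Yattselev.
On AAA approximants on an interval to Nevanlinna--Pick functions and P\'olya frequency series.
arXiv:2608.24611, 2026.

\bibitem[GK02]{GK02}
F.~R. Gantmacher and M.~G. Krein.
\emph{Oscillation Matrices and Kernels and Small Vibrations of Mechanical Systems}.
Revised edition, AMS Chelsea, 2002.

\bibitem[IN83]{IN83}
A.~Iserles and S.~P. N{\o}rsett.
Frequency fitting of rational approximations to the exponential functions.
\emph{Math. Comp.} 40 (1983), 547--559.

\bibitem[Jaw25]{Jaw25}
T.~Jawecki.
Computing the unitary best approximant to the exponential function.
arXiv:2504.10062, 2025.

\bibitem[JS22]{JS22}
T.~Jawecki and P.~Singh.
Unitarity of some barycentric rational approximants.
arXiv:2205.10606, 2022. Statement numbers refer to the version of May 2022.

\bibitem[JS23]{JS23}
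T.~Jawecki and P.~Singh.
Unitary rational best approximations to the exponential function.
arXiv:2312.13809, 2023.

\bibitem[NST18]{NST18}
Y.~Nakatsukasa, O.~S\`ete and L.~N. Trefethen.
The AAA algorithm for rational approximation.
\emph{SIAM J. Sci. Comput.} 40 (2018), A1494--A1522.

\bibitem[NT20]{NT20}
Y.~Nakatsukasa and L.~N. Trefethen.
An algorithm for real and complex rational minimax approximation.
\emph{SIAM J. Sci. Comput.} 42 (2020), A3157--A3179.

\bibitem[Rho76]{Rho76}
J.~D. Rhodes.
\emph{Theory of Electrical Filters}.
Wiley, 1976.

\bibitem[WHN78]{WHN78}
G.~Wanner, E.~Hairer and S.~P. N{\o}rsett.
Order stars and stability theorems.
\emph{BIT} 18 (1978), 475--489.

\bibitem[Wie01]{Wie01}
F.~Wielonsky.
Rational approximation to the exponential function with complex conjugate interpolation points.
\emph{J. Approx. Theory} 111 (2001), 344--368.

\end{thebibliography}

\end{document}
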